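# Overcoming Label Variance in Extreme Classifiers with Two Labels per Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme Classification (XC) models are trained on sampled labels rather than on relevance probabilities. The resulting label variance has been studied as a statistical cost for classifiers placed on a fixed encoder. This paper shows that it becomes a computational barrier when the encoder must also be learned, and that two labels per point remove the barrier. The results cover deep networks with a first layer of rank $r$ in two settings: all Lipschitz networks on Gaussian scale mixtures such as Student-$t$ inputs, and bias-free ReLU encoders with logistic outputs on Gaussian inputs. With one annotation per point, statistical query algorithms need $d^{\Omega(r)}$ resources in dimension $d$. With two, a spectral method, DUET, learns from $O(d)$ points in nearly linear time. Moreover, a large set of $L$ conditionally independent labels supplies the second annotation for free. An optimal $O(d+L)$ singly annotated points then suffice in polynomial time, which is a constant number of positives per label once $L\ge d$. The same marginals remain hard to learn when the labels are mutually exclusive. The constants are large, but do not depend on $d$, $L$ or the depth of the network.

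## 1 Introduction

A deep extreme classifier consists of a shared encoder and one One-vs-All (OvA) output per label. Most labels are *tail* labels with few positives. Buvanesh et al. (2024) traced part of their poor accuracy to *label variance*: the ground truth records a single random draw from each relevance probability. Their remedy, LEVER, mixes these draws with the estimates of a teacher that shares information across labels. Their analysis fixes the encoder and assumes that the teacher is accurate. Both, however, must be learned from the same noisy labels. This leaves a basic question. How far must label variance be reduced before an accurate deep model can be learned efficiently?

The two extremes are known to differ sharply. On Gaussian inputs, bias-free ReLU networks can be learned from their *exact* outputs in time whose exponent in the dimension does not depend on the network (Chen et al., 2021). From one sampled label per point, statistical query algorithms cannot achieve this (Goel et al., 2020; Diakonikolas et al., 2020). One might expect that bridging the gap takes enough annotators to simulate exact outputs, a number that grows with the network and the accuracy.

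This paper proves that the number is two. Let $y,y'$ be independent binary annotations of a point with relevance $f$. For any reference value $q$,

$$\mathbb E[(y-q)^2]=(f-q)^2+f(1-f),\qquad \mathbb E[(y-q)(y'-q)]=(f-q)^2. \tag{1}$$

In the first expression, label variance cancels the quadratic dependence on $f$. The second retains it. The main technical result is that this squared deviation always reveals an undiscovered input direction through a $d\times d$ moment matrix.

XC datasets usually have only one annotation per point. They do, however, have many similar labels, which can be grouped using their co-occurrences. Two positives from one group then act as two annotations. A large label set can therefore make learning computationally easier.

The contributions are as follows: *1*. Two annotations suffice to learn deep relevance models from $O(d)$ points in nearly linear time (Sec. 3.2). *2*. With many conditionally independent labels, one annotation suffices, at the optimal sample size $O(d+L)$ and without label features (Sec. 3.3). *3*. One label per point is insufficient, unconditionally for statistical query algorithms, and for all algorithms if sparse parities are hard (Sec. 4).

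## 2 Related Work

### 2.1 Label Variance

Menon et al. (2021) explain distillation as variance reduction, and Buvanesh et al. (2024) develop this view for tail labels. Xie et al. (2026) and Ghosh et al. (2026) quantify further statistical benefits of soft labels, and Cheng et al. (2022) study the statistical value of multiple annotators. Under a fixed budget, Khetan et al. (2018) and Dorner & Hardt (2024) give conditions under which each point should be labeled once. Awasthi et al. (2017) obtain efficient learners by querying a crowd adaptively. Johnson et al. (2024) use pairs of responses, as in Eq. 1, to measure uncertainty. Kharbanda et al. (2024) use label co-occurrence to augment XC data.

### 2.2 Learning an Encoder Efficiently

**Exact outputs**: Chen et al. (2021) learn bias-free ReLU networks by filtering on the output value. Diakonikolas et al. (2025) extend this to positively homogeneous Lipschitz functions. Damian et al. (2025) characterize the difficulty of Gaussian multi-index models through a generative leap exponent, which they compute for piecewise linear targets. These guarantees for networks use real-valued outputs, whereas Theorem 1 uses two random bits. The iterative spectral scheme below comes from this line of work and from Li (1992). The new ingredient is Lemma 1.

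**Transformed labels and inputs**: Lee et al. (2024) show that powers of the label simplify polynomial single-index models, with a power that depends on the link. Cornacchia et al. (2025) use random input shifts for single-index models and juntas. Joshi et al. (2025) analyze single-index models on spherical inputs. The guarantee here for *all* Lipschitz multi-index models on scale mixtures appears to be new even with exact outputs.

**Lower bounds**: Section 4 uses the orthogonality method of Blum et al. (1994), which Goel et al. (2020) applied to networks with sampled labels. Reducing sparse parities to Gaussian learning problems follows Klivans & Kothari (2014).

## 3 DUET: Learning from Two Labels per Point

### 3.1 Preliminaries

A data point is $x=\rho g\in\mathbb R^d$, where $g\sim N(0,I_d)$ and $\rho>0$ is an independent scale with $\mathbb E\rho^2=1$. The law of $\rho$ is fixed and known, and constants $c,C$ may depend on it. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a function of $x$, and $P_V$ for the projection onto a subspace $V$.

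Fix $r\ge1$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$. A relevance function $f:\mathbb R^d\to[0,1]$ is *admissible* if $f=f\circ P_V$ for an unknown subspace $V$ of dimension at most $r$, and one of the following holds.

**(A) Scale mixtures.** The scale $\rho$ has a density bounded below on a compact interval $\mathcal I\subset(0,\infty)$ of positive length, and $f$ is $\Lambda$-Lipschitz. This covers multivariate Student-$t$ and Laplace inputs, with arbitrary biases and activations.

**(B) Gaussian inputs.** Here $\rho\equiv1$, $\mathcal I=\{1\}$ and $f=\sigma(F+b)$, where $\sigma$ is the logistic function and $|b|\le\Lambda$. The function $F$ is $\Lambda$-Lipschitz and satisfies $F(sx)=sF(x)$ for $s>0$. This covers a logistic OvA output on a bias-free ReLU encoder of any depth.

Some such restriction is needed. On Gaussian inputs, general Lipschitz functions force arbitrarily large exponents on statistical query algorithms even with exact outputs (Damian et al., 2024).

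Running time counts real arithmetic operations and random draws, including draws from the law of $\rho$ given $x$. Attaching such a draw to a labeled point reproduces the joint law of the point, its scale and its labels. We may therefore treat $\rho$ and $g$ as observed.

### 3.2 DUET Framework

The first result is stated in a robust form, which Sec. 3.3 will need. All proofs are in Sec. A.

**Theorem 1.** *There are $\nu>0$ and $K$, depending only on $r,\Lambda,\varepsilon$ and the law of $\rho$, with the following property. Let $f$ be admissible. Suppose each point comes with statistics $Y_1,Y_2\in[0,B]$, where $B\ge1$, such that*

$$\big\|\mathbb E[Y_m\mid x]-f^m\big\|\le\nu\qquad(m=1,2). \tag{2}$$

*From $N=KB^2d$ independent points, in time $KNd\log(2d)$, DUET returns $\hat f$ with $\mathbb E\|\hat f-f\|^2\le\varepsilon^2$.*

*In particular, two conditionally independent annotations $y,y'\sim\mathrm{Bernoulli}(f(x))$ suffice, with $Y_1=y$ and $Y_2=yy'$. The constants $K$ and $1/\nu$ are at most exponential in $\mathrm{poly}(r\Lambda/\varepsilon)$ in setting (A), and triply exponential in setting (B).*

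Since $yy'=0$ whenever $y=0$, only the positives need to be annotated again.

DUET discovers $V$ one direction at a time. Suppose that $W\subseteq V$ is known. Let $V'=V\cap W^\perp$, let $k=\dim V'$, and let $\xi$ be a standard Gaussian vector in $V'$. For $z\in W$, define

$$\Gamma_m(z,t)=\mathbb E\big[f(z+t\xi)^m\,(|\xi|^2-k)\big]. \tag{3}$$

A nonzero value means that weighting points by $f^m$ changes their variance along undiscovered directions. One annotation gives access only to $\Gamma_1$, which can vanish identically. The next lemma shows that $\Gamma_1$ and $\Gamma_2$ cannot both be small while something remains to be learned.

**Lemma 1.** *There are $R\ge1$ and $\tau\in(0,1)$, depending only on $r,\Lambda,\varepsilon$ and the law of $\rho$, with the following property. If $f$ is admissible and $\|f-f\circ P_W\|>\varepsilon$, then $|\Gamma_m(z,t)|\ge\tau$ for some $m\in\{1,2\}$, $t\in\mathcal I$ and $z\in W$ with $|z|\le R$.*

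Put $h=\tau/(24\Lambda r)$ and define the localizing weights

$$\psi_{a,t}(z,\rho)=(1-|z-a|/h)_+\;\mathbf 1\{\rho\in\mathcal I,\ |\rho-t|\le h\}.$$

DUET maintains a matrix $U$ with orthonormal columns, initially empty. It repeats the following steps at most $r$ times, each time on $n$ fresh points. The threshold $\lambda$ is fixed in the proof.

1. Let $U$ have $j$ columns and let $P=I-UU^\top$. For each $a$ in an $h$-net of the radius-$R$ ball in $\mathbb R^j$, each $t$ in an $h$-net of $\mathcal I$, and each $m\in\{1,2\}$, consider
$$\hat M=\frac1n\sum_{i=1}^nY_{m,i}\,\psi_{a,t}(U^\top x_i,\rho_i)\,P(g_ig_i^\top-I)P.$$
2. For each such matrix, use power iteration to find a unit vector $v$ with $|\hat Mv|\ge\|\hat M\|_{\rm op}/2$.
3. If some $|\hat Mv|\ge\lambda/4$, append that $\hat Mv/|\hat Mv|$ to $U$. Otherwise, exit the loop.

Finally, DUET fits a histogram regression of $Y_1$ on $U^\top x$ using a fresh batch, and clips it to $[0,1]$.

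### 3.3 A Co-occurrence Teacher for DUET

Now consider $L$ tail labels and a single annotation $y\in\{0,1\}^L$ per point, with

$$\mathbb P(y_l=1\mid x)=\pi f_l(x),\qquad \pi=\kappa/L. \tag{4}$$

The functions $f_l$ are admissible and share the subspace $V$, as they do when they share an encoder. The known constant $\kappa>0$ bounds the mean number of labels per point. Errors are measured on the scale of $f_l$, so rarity does not make the task trivial.

**Theorem 2.** *There is $K$, depending only on $r,\Lambda,\varepsilon,\kappa$ and the law of $\rho$, with the following property. Let $L\ge K$ and let the labels in Eq. 4 be independent given $x$. From $N=K(d+L)$ singly annotated points, an algorithm running in time $K(d+L)^{O(1)}$, with an absolute exponent, returns $\hat f_1,\dots,\hat f_L$ such that*

$$\mathbb E\ \frac1L\sum_{l=1}^L\|\hat f_l-f_l\|^2\le\varepsilon^2.$$

The algorithm fits label embeddings of norm at most one to the co-occurrence counts and uses them to group the labels. It then runs DUET on the positives, and the pairs of positives, within each group. Each label has at most $K\kappa(1+d/L)$ expected positives. The output is a teacher learned from the same noisy labels, with a guarantee on its mean squared error.

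For small $\varepsilon$, the order $d+L$ is optimal even without computational limits. If every $f_l$ equals $\sigma(w^\top x)$ for a unit vector $w$, the number of positives at a point is a sufficient statistic with bounded entropy. Fano's inequality then gives $N=\Omega(d)$. If the $f_l$ are independently chosen constants $\sigma(\pm1)$, then $N=\Omega(L)$, since otherwise most labels have no positives.

## 4 Hardness with One Label per Point

Consider either a single label annotated once, or Eq. 4 with $\kappa=1$ and at most one positive label per point. A statistical query returns the mean of a $[-1,1]$-valued function of a labeled point, up to a tolerance $\beta$.

The *sparse parity hypothesis at noise rate $\eta$* concerns uniform points in $\{\pm1\}^d$, labeled by a parity of $r$ coordinates and flipped with probability $\eta$. It asserts that there is no exponent $a$ such that, for every $r$, these labels can be distinguished from random labels with constant advantage in time $O_r(d^a)$.

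**Theorem 3.** *Let $\Lambda=1$. In both problems, for every $r$, there is $\varepsilon_r>0$ independent of $d$ and $L$ such that the following hold.*

*(i) In settings (A) and (B), learning to accuracy $\varepsilon_r$ with $Q$ statistical queries requires $Q/\beta^2\ge\frac34\binom dr-1$.*

*(ii) Under the sparse parity hypothesis, no algorithm reaches accuracy $\varepsilon_r$ for every $r$ in time $O_r((d+L)^a)$ with $a$ independent of $r$. Setting (A) needs the hypothesis at any one fixed $\eta\in(0,1/2)$. Setting (B) needs it at $\eta=\exp(-(\log d)^{2/3})$.*

The marginals in Theorems 2 and 3 can be identical. A query that is affine in the target has the same mean under exclusive labels, independent labels, averaged annotations and exact soft labels. Part (i) therefore applies to such queries in all four cases. Gradients of OvA losses, including the LEVER objective, are affine in the target. The computational gain thus comes from using *products* of labels.

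## 5 Conclusions

This paper determined how much supervision removes the computational cost of label variance for two broad families of deep relevance models. Two annotations per point suffice, and one does not. In XC with conditionally independent labels, co-occurring labels replace the second annotation at the optimal sample size. The results assume spherical inputs and a first layer of bounded rank. Their constants are too large for direct use, and Theorem 2 needs enough labels that most have many near-duplicates. Improving the constants and allowing general input distributions remain open.

## A Theoretical Proofs

**Lemma 1** (a missing direction is visible in $\Gamma_1$ or $\Gamma_2$).

*Proof.* For $z\in W$, let

$$D(z,t)=\mathbb E\big(f(z+t\xi)-f(z)\big)^2\le\min\{1,\Lambda^2t^2r\}.$$

Differentiating the density of $t\xi$ gives

$$t\,\partial_tD(z,t)=\mathbb E\big[(f(z+t\xi)-f(z))^2(|\xi|^2-k)\big]=\Gamma_2(z,t)-2f(z)\Gamma_1(z,t). \tag{5}$$

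It therefore suffices to find $|z|\le R$ and $t\in\mathcal I$ with $|t\,\partial_tD(z,t)|\ge3\tau$.

By hypothesis, $\mathbb E\,D(P_Wx,\rho)>\varepsilon^2$. Put $R_0=2\sqrt r/\varepsilon$. Markov's inequality shows that $|P_Wx|$ or $\rho$ exceeds $R_0$ with probability at most $(r+1)/R_0^2\le\varepsilon^2/2$. Hence there are $z$ and $t_0$ with

$$|z|\le R_0,\qquad t_0\le R_0,\qquad D(z,t_0)\ge\varepsilon^2/2,$$

where $t_0=1$ in setting (B). Fix this $z$.

*Setting (A).* The function $D(z,\cdot)$ is analytic and tends to zero at the origin, so it cannot be almost constant on $\mathcal I$. We make this quantitative.

Let $t_1=\varepsilon/(2\Lambda\sqrt r)$. Then $D(z,t_1)\le\varepsilon^2/4$ and $t_1\le t_0$. The function

$$u(\zeta)=D(z,e^\zeta)=(2\pi)^{-k/2}e^{-k\zeta}\int_{V'}(f(z+w)-f(z))^2\exp\!\big(-e^{-2\zeta}|w|^2/2\big)\,dw$$

extends analytically to $|\mathrm{Im}\,\zeta|<\pi/4$. (In this proof $\pi$ is the usual constant.) On the strip $|\mathrm{Im}\,\zeta|\le\pi/8$,

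$$|u(\zeta)|\le\cos(2\,\mathrm{Im}\,\zeta)^{-k/2}\le2^{r/4}.$$

Fix a segment $E\subseteq\log\mathcal I$ of length in $(0,1]$ and a point $\zeta_0\in E$. Suppose that $|u'|<3\tau\le1$ on $E$. Then $|u-u(\zeta_0)|$ is at most $3\tau$ on $E$ and at most $2^{r+1}$ on the strip. The two-constants theorem gives

$$|u(\zeta)-u(\zeta_0)|\le2^{r+1}(3\tau)^{\omega(\zeta)}, \tag{6}$$

where $\omega$ is the harmonic measure of $E$ in the strip slit along $E$, extended by $1$ on $E$.

On the real axis, $\omega$ is positive and continuous, so it is bounded below within distance $1$ of $E$. Beyond that distance, Harnack's inequality along a chain of discs gives $\omega(\zeta)\ge ce^{-C|\zeta|}$. Both $|\log t_0|$ and $|\log t_1|$ are at most $\log(2\Lambda\sqrt r/\varepsilon)$.

For a suitable $\tau=\exp(-\mathrm{poly}(r\Lambda/\varepsilon))$, the right side of Eq. 6 is therefore below $\varepsilon^2/8$ at both points. This contradicts $D(z,t_0)-D(z,t_1)\ge\varepsilon^2/4$. The lemma follows with $R=R_0$.

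*Setting (B).* Only the scale $t=1$ is available. We instead move $z$ outward along its ray and use homogeneity.

Let $A=F(z)$. Replacing $f$ by $1-f$ leaves $D$ unchanged and negates $F$ and $b$, so we may assume $A\ge0$. For $s\ge1$ and $w\in V'$, put

$$\Delta=s\big(F(z+w)-A\big),\qquad q=e^{-sA-b},\qquad H(s,w)=\Big(\frac{e^\Delta-1}{e^\Delta+q}\Big)^2.$$

Homogeneity gives

$$H(s,w)=(1+1/q)^2\big(f(sz+sw)-f(sz)\big)^2. \tag{7}$$

Also $H\le(1-e^{-\Delta})^2\le e^{2|\Delta|}$. Since $q$ is nonincreasing in $s$, for $\Delta\ne0$ we have

$$\tfrac12\,s\,\partial_s\log H\ \ge\ \frac{\Delta e^\Delta}{e^\Delta-1}\cdot\frac{1+q}{e^\Delta+q}\ \ge\ e^{-|\Delta|}. \tag{8}$$

For the last step, the two factors are at least $1$ and $e^{-\Delta}$ when $\Delta>0$. They are at least $e^\Delta$ and $1$ when $\Delta<0$.

Let $\Phi(s)=\mathbb E\,H(s,\xi/s)$ and $\phi_0=\varepsilon^2/2$. By Eq. 7, $\Phi(1)\ge\phi_0$. Let $K_0=\mathbb Ee^{3\Lambda|g_r|}$, where $g_r\sim N(0,I_r)$. At $w=\xi/s$ we have $|\Delta|\le\Lambda|\xi|$. Thus $\Phi$ is finite, and Cauchy–Schwarz gives

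$$\Phi^2\le\mathbb E[He^{\Lambda|\xi|}]\ \mathbb E[He^{-\Lambda|\xi|}]\le K_0\,\mathbb E[He^{-\Lambda|\xi|}].$$

Write $\Phi$ as an integral of $H(s,w)$ against the density of $\xi/s$, and differentiate both factors. This is valid because $H$ and $\partial_sH$ grow at most exponentially in $|w|$. Eqs. 5, 7 and 8 yield

$$s\,\Phi'(s)\ \ge\ \frac{2\Phi(s)^2}{K_0}-(1+e^{sA+b})^2\,\partial_tD(sz,1). \tag{9}$$

Let $s_*=\exp(K_0/\phi_0)$. Suppose the subtracted term is at most $\phi_0^2/K_0$ throughout $[1,s_*]$. Then $\Phi$ never falls below $\phi_0$, and $s\Phi'\ge\Phi^2/K_0$. Integrating gives

$$\frac1{\Phi(s_*)}\le\frac1{\phi_0}-\frac{\log s_*}{K_0}=0,$$

which is impossible. Hence, for some $s\in[1,s_*]$,

$$\partial_tD(sz,1)\ \ge\ \frac{\phi_0^2}{K_0\,(1+e^{\Lambda(s_*R_0+1)})^2}=:3\tau.$$

The lemma follows with $R=s_*R_0$. Here $R$ and $\log(1/\tau)$ are at most doubly exponential in $\mathrm{poly}(r\Lambda/\varepsilon)$. □

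**Theorem 1** (two annotations suffice).

*Proof.* For each choice of $(a,t,m)$, define

$$M(U)=\mathbb E\big[f(x)^m\,\psi_{a,t}(U^\top x,\rho)\,P(gg^\top-I)P\big].$$

*Exact directions.* Let $U_*$ have orthonormal columns spanning $W\subseteq V$. The scalar weight in $M(U_*)$ is a function of $(P_Vg,\rho)$, and this pair is independent of $P_{V^\perp}g$. Hence the range of $M(U_*)$ lies in $V'$, and

$$\mathrm{tr}\,M(U_*)=\mathbb E\big[\psi_{a,t}(U_*^\top x,\rho)\,\Gamma_m(P_Wx,\rho)\big].$$

Given $\rho\in\mathcal I$, the vector $U_*^\top x$ is $N(0,\rho^2I_j)$. Every weight in the nets therefore satisfies

$$\mathbb E\psi_{a,t}\ge\mu:=(ch/r)^{r+1}e^{-CR^2}.$$

Since $f^m$ is $2\Lambda$-Lipschitz, Cauchy–Schwarz shows that $\Gamma_m$ is $3\Lambda r$-Lipschitz in each argument.

Suppose $\|f-f\circ P_W\|>\varepsilon$, and choose the net point nearest to the point supplied by Lemma 1. On the support of its weight, $\Gamma_m$ differs from its value at that point by at most $12\Lambda rh=\tau/2$. It thus has constant sign and magnitude at least $\tau/2$ there. Setting $\lambda=\mu\tau/(2r)$, we conclude that

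$$\|f-f\circ P_W\|>\varepsilon\quad\Longrightarrow\quad\max_{a,t,m}\|M(U_*)\|_{\rm op}\ge\lambda. \tag{10}$$

*Perturbation.* Let $\delta=\|U-U_*\|_F$. The weight $\psi_{a,t}$ is $1/h$-Lipschitz in its first argument and vanishes unless $\rho\in\mathcal I$. The weights for $U$ and $U_*$ thus differ by at most $C\delta/h$ in $L^2$. The two projections differ by at most $2\delta$ in Frobenius norm. Cauchy–Schwarz gives

$$\|M(U)-M(U_*)\|_{\rm op}\le C_1\delta,\qquad C_1=C/h\ge1.$$

Condition on the earlier batches. By Eq. 2, $\|\mathbb E\hat M-M(U)\|_{\rm op}\le\sqrt2\,\nu$. For a unit vector $v$, the summands of $v^\top\hat Mv$ have subexponential norm at most $CB$. Bernstein's inequality on a $1/4$-net of the sphere gives

$$\mathbb P\big(\|\hat M-\mathbb E\hat M\|_{\rm op}>\nu\big)\le2\cdot9^d\exp(-cn\nu^2/B^2).$$

Take $n=K_1B^2d$ with $K_1$ large enough for a union bound over all matrices and rounds. Outside an event of probability $\varepsilon^2$, all these estimates hold and all power iterations succeed. On the good event,

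$$\|\hat M-M(U_*)\|_{\rm op}\le\mathcal E:=3\nu+C_1\delta. \tag{11}$$

*Induction.* Choose $\nu$ so that

$$3\nu(9C_1/\lambda)^r\le\min\{\lambda/8,\ \varepsilon/\Lambda\}.$$

We claim that after $j$ additions there is an orthonormal $U_*$, with columns in $V$, for which $\mathcal E\le3\nu(9C_1/\lambda)^j$. This holds for $j=0$.

Suppose $u=\hat Mv/|\hat Mv|$ is appended. It is orthogonal to the columns of $U$. Since $M(U_*)v\in V'$, Eq. 11 shows that $u$ lies within $4\mathcal E/\lambda\le1/2$ of $V'$. Its normalized projection $u_*$ onto $V'$ therefore satisfies $|u-u_*|\le8\mathcal E/\lambda$. Appending $u_*$ to $U_*$ multiplies $\mathcal E$ by at most $1+8C_1/\lambda\le9C_1/\lambda$. This proves the claim.

If the loop exits early, every $\hat M$ has norm below $\lambda/2$, so every $M(U_*)$ has norm below $\lambda$. Eq. 10 then gives $\|f-f\circ P_W\|\le\varepsilon$. If the loop makes $r$ additions, then $W=V$. In both cases,

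$$\|f-f\circ UU^\top\|\le\varepsilon+2\Lambda\delta\le3\varepsilon.$$

*Regression.* Partition $\mathbb R^j$ into the grid cubes of diameter $\varepsilon/\Lambda$ that meet the ball of radius $R_0$, together with one outer cell. There are $J\le(Cr\Lambda/\varepsilon^2)^r$ cells, and the outer cell has probability at most $\varepsilon^2/4$.

Some cellwise constant function of $U^\top x$ is thus within $5\varepsilon$ of $f$, and within $6\varepsilon$ of $\mathbb E[Y_1\mid x]$. The empirical cell means of $Y_1$ estimate the true cell means with expected squared $L^2$ error at most $CJB^2/n$. For $K_1\ge J/\varepsilon^2$, and including the failure event, we obtain $\mathbb E\|\hat f-f\|^2\le C\varepsilon^2$. Rescaling $\varepsilon$ gives the stated accuracy.

A product $\hat Mv$ costs $O(rnd)$ operations without forming $\hat M$. Each power iteration uses $O(\log 2d)$ products, with a constant depending on its failure probability. The running time follows. The bounds on $K$ and $\nu$ follow by substituting $R$ and $\tau$ from Lemma 1. □

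**Theorem 2** (co-occurring labels replace the second annotation).

*Proof.* Take $\nu$ from Theorem 1, and define $\alpha$ by $7\alpha^2=\varepsilon^2\nu^2/64$. Partitioning $V$ into cells as above gives a subspace $\mathcal H\subset L^2$ that lies within $\alpha$ of every $f_l$. Its dimension is bounded by a constant $J$ independent of $d$ and $L$. The algorithm does not need to know $\mathcal H$. Put $\theta=\alpha^2/\sqrt J$.

*Estimating label similarities.* This step follows Guédon & Vershynin (2016). The matrix $\Sigma_{lj}=\mathbb E[f_lf_j]$ belongs to the convex set

$$\mathcal Z=\{Z\succeq0:\ Z_{ll}\le1\text{ for all }l\}.$$

From $n$ points, form $\hat\Sigma$ with zero diagonal and off-diagonal entries

$$\hat\Sigma_{lj}=\frac1{n\pi^2}\sum_{i=1}^ny_{il}\,y_{ij}\,\mathbf 1\{|y_i|_1\le B_0\}.$$

For sign vectors $a,a'\in\{\pm1\}^L$, the quantity $a^\top\hat\Sigma a'/L^2$ is an average of independent terms bounded by $B_0^2/\kappa^2$. By conditional independence, its bias for $a^\top\Sigma a'/L^2$ is at most

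$$\frac1L+\frac{\mathbb E|y|_1^3}{B_0\kappa^2}\le\frac1L+\frac{C(1+\kappa)^3}{B_0\kappa^2}.$$

Choose a large constant $B_0$, take $L$ large, and let $n$ be a large constant times $L$. Hoeffding's inequality and a union bound over the $4^L$ pairs show that, with probability at least $1-e^{-L}$,

$$\max_{a,a'}\big|a^\top(\hat\Sigma-\Sigma)a'\big|\le\theta^2L^2/4.$$

Grothendieck's inequality states that $|\langle X,Z\rangle|\le1.8\max_{a,a'}|a^\top Xa'|$ for every real matrix $X$ and every $Z\in\mathcal Z$. Let $Z$ be the Frobenius projection of $\hat\Sigma$ onto $\mathcal Z$. Then

$$\|Z-\Sigma\|_F^2\le\langle\hat\Sigma-\Sigma,\,Z-\Sigma\rangle\le0.9\,\theta^2L^2.$$

An approximate projection, computed by semidefinite programming in polynomial time, therefore satisfies $\|Z-\Sigma\|_F\le\theta L$.

*Grouping the labels.* This step is in the spirit of Frieze & Kannan (1999). Let $Z'$ retain the eigenvalues of $Z$ that are at least $\theta^2L$. Since $\mathrm{tr}\,Z\le L$, its rank is at most $\theta^{-2}$, and $\|Z-Z'\|_F\le\theta L$.

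The rows of $Z'$ are projections of the rows of $Z$, so they have norm at most $\sqrt L$. Cover them greedily by balls of radius $\theta\sqrt L$. This partitions the labels into at most $Q=(3/\theta)^{1/\theta^2}$ groups. Let $\Pi$ be the orthogonal projection that averages coordinates within groups. Then $\|(I-\Pi)Z'\|_F\le\theta L$, and hence

$$\|(I-\Pi)\Sigma\|_F\le3\theta L.$$

Let $\bar f_G$ be the average of the functions in group $G$, and set $w_l=f_l-\bar f_G$ for $l\in G$. The operator $T=L^{-1}\sum_lw_l\otimes w_l$ on $L^2$ has Hilbert–Schmidt norm

$$\|(I-\Pi)\Sigma(I-\Pi)\|_F/L\le3\theta.$$

Each $w_l$ lies within $2\alpha$ of $\mathcal H$. Splitting the trace between $\mathcal H$ and its complement gives

$$\frac1L\sum_l\|w_l\|^2=\mathrm{tr}\,T\le3\theta\sqrt J+4\alpha^2=\frac{\varepsilon^2\nu^2}{64}.$$

Call a label *good* if $\|w_l\|\le\nu/8$ and its group has at least $\varepsilon^2L/Q$ members. By Markov's inequality, at most $2\varepsilon^2L$ labels are not good.

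*Running DUET.* Fix a group $G$ of at least this size. For a fresh point, let $n_G$ be its number of positive labels in $G$, and set

$$Y_1=\frac{n_G}{\pi|G|},\qquad Y_2=\frac{n_G(n_G-1)}{(\pi|G|)^2}.$$

Conditional independence gives

$$\mathbb E[Y_1\mid x]=\bar f_G,\qquad\big|\mathbb E[Y_2\mid x]-\bar f_G^{\,2}\big|\le1/|G|.$$

Since $\pi|G|\ge\kappa\varepsilon^2/Q$, both conditional second moments are bounded by a constant $K_2$. Capping the statistics at $B=4K_2/\nu$ changes their conditional means by at most $\nu/4$. For large $L$ we also have $1/|G|\le\nu/4$. Finally, $\|\bar f_G^{\,m}-f_l^m\|\le\nu/4$ for every good $l\in G$.

Eq. 2 therefore holds with $f=f_l$ for every good $l\in G$. Run DUET once per large group on $O(d)$ fresh points, and assign its output to every member. Assign zero to the remaining labels. By Theorem 1, the expected average squared error is at most $\varepsilon^2+2\varepsilon^2+e^{-L}$. Taking $L$ large and rescaling $\varepsilon$ completes the proof. □

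**Theorem 3** (one label per point is insufficient).

*Proof.* It suffices to treat a single label. Given a binary annotation, output a uniformly random one of the $L$ labels if it is positive, and no label otherwise. This produces Eq. 4 with $\kappa=1$ and all $f_l=f$.

For $T\subseteq[d]$ with $|T|=r$, let

$$\chi_T(x)=\prod_{i\in T}\mathrm{sign}(x_i),\qquad F_T(x)=\chi_T(x)\min_{i\in T}|x_i|,\qquad f_T=\sigma(F_T).$$

The function $F_T$ is positively homogeneous and $1$-Lipschitz, so $f_T$ is admissible in both settings. Iterating the map $(a,b)\mapsto(|a+b|-|a-b|)/2$ computes $F_T$ with a bias-free ReLU network of size $O(r)$. We have

$$2f_T-1=\chi_T\tanh\!\big(\min_{i\in T}|x_i|/2\big).$$

The signs of $x$ are uniform and independent of its magnitudes. The functions $f_T-\frac12$ are therefore orthogonal, with a common norm $\gamma\in(0,\frac12]$ that does not depend on $d$.

*(i)* Answer each query $\varphi$ as if $f\equiv\frac12$. Under $f_T$, this answer has error

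$$\big\langle\varphi(\cdot,1)-\varphi(\cdot,0),\ f_T-\tfrac12\big\rangle.$$

By Bessel's inequality, its magnitude exceeds $\beta$ for at most $\beta^{-2}$ sets $T$. The final hypothesis is within $\gamma/2$ of at most one $f_T$. For each choice of the algorithm's randomness, it therefore reaches error $\gamma/2$ on at most $Q/\beta^2+1$ targets. If $\varepsilon_r\le\gamma/4$, Markov's inequality requires it to reach this error with probability at least $3/4$ on every target. The bound follows.

*(ii)* Let $(s,\ell)$ be a noisy parity example, so that $\mathbb E[\ell\mid s]=(1-2\eta)\prod_{i\in T}s_i$. Draw the magnitudes $(|x_1|,\dots,|x_d|)$ from the input law. Independently draw a threshold $\Theta$ with

$$\mathbb P(\Theta\le t)=\min\Big\{1,\ \frac{\tanh(t/2)}{1-2\eta}\Big\},\qquad t\ge0.$$

Give $x_i$ the sign $s_i$ if $|x_i|\ge\Theta$, and a fresh random sign otherwise. Then $x$ has the input law and is independent of $\Theta$. Moreover,

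$$\mathbb E[\ell\mid x]=\chi_T(x)\min\Big\{1-2\eta,\ \tanh\!\big(\min_{i\in T}|x_i|/2\big)\Big\}.$$

Thus $(1+\ell)/2$ is one annotation of the function $\tilde f_T$ obtained by clipping $f_T$ to $[\eta,1-\eta]$.

In setting (A), $\tilde f_T$ is admissible, and $\tilde\gamma=\|\tilde f_T-\frac12\|>0$ does not depend on $d$. In setting (B), clipping affects a point with probability $\exp(-\Omega((\log d)^{4/3}))$. Any polynomial number of examples is then within total variation $o(1)$ of examples from $f_T$, and $\|\tilde f_T-f_T\|=o(1)$.

For small enough $\varepsilon_r$, the learner's output therefore satisfies $\mathbb E[(\hat f(x)-\frac12)\ell]\ge c_r>0$ with probability at least $3/4-o(1)$. If the original labels are random, this correlation is zero. Estimating it on $O_r(1)$ fresh examples distinguishes the two cases. For $L\le d$, a learner whose exponent is independent of $r$ would thus contradict the sparse parity hypothesis. □
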